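# Exact Phase Transitions for the Reconstruction of Gaussian Mixture Signals from Random and Designed Noisy Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines exactly how many linear measurements are needed for the minimum mean-squared error (MMSE) of a Gaussian mixture source to vanish with the noise. Renna, Calderbank, Carin and Rodrigues showed that the number is $s$ or $s+1$, where $s$ is the largest rank of a component. We decide between the two for every mixture, for random and for optimally designed kernels. The answers differ. If the components have $N\ge2$ distinct supports of dimension $s$, random kernels need $s+1$ measurements. Designed kernels need only $s$ exactly when a geometric condition holds. It always holds for $N\le s+1$, and it is NP-hard to test in general. We also find the order of the MMSE for every fixed kernel, prove that the optimal design has a rational decay exponent, and compute this exponent for two generic families. Finally, we show that sequential design can lower the threshold where offline design cannot. The main tool is a pair of closed-form bounds on the MMSE that hold uniformly in the kernel and the noise level.

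## I. Introduction

Compressive sensing recovers a high-dimensional signal from a few linear measurements by exploiting a model of the signal. A common Bayesian choice is the Gaussian mixture model (GMM) with low-rank components. Its samples lie on a finite union of affine subspaces, and its optimal decoder is explicit. The error of this decoder has no closed form, so its analysis has relied on bounds such as the error of an oracle that knows the class.

Renna, Calderbank, Carin and Rodrigues [1] asked when the MMSE tends to zero with the noise. They proved that $\ell\ge s$ measurements are necessary and that $\ell\ge s+1$ are sufficient, for random kernels [1, Theorems 2 and 3] and for kernels optimized at each noise level [1, Theorem 6]. From the agreement of these two brackets they concluded that design does not move the phase transition. They also observed numerically that the MMSE at $\ell=s+1$ decays like the noise amplitude $\sigma$ rather than $\sigma^2$, and they left open the effect of sequential design.

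The gap of one measurement persists in the extension to side information [2], for which sufficient conditions with a designed side-information kernel appear in [3]. Noiseless recovery from more than $s$ generic measurements is known for much more general $s$-dimensional sources [4], [5]. For algebraic varieties, [6] gives examples in which special measurements make the last one unnecessary. Noisy thresholds for memoryless sources in the large-system limit are derived in [7]. For GMMs, oracle and linear-estimator bounds are studied in [8], numerical kernel design in [9], and sequential designs in [10], [11].

The closest work on design is that of Reboredo, Renna, Calderbank and Rodrigues [12]. They show that $\min\{K-1,s+1\}$ designed measurements *classify* $K$ generic centered classes of rank $s$. Their rows annihilate whole classes, and with $s$ rows this rules out reconstruction. We take up their idea but only *nearly* annihilate directions, by an amount tied to the noise.

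For example, let the source lie on the two coordinate axes of the plane. Every fixed single measurement has an error floor. The kernel $(1,\varepsilon)$, however, reveals the class through the magnitude of its output. Up to logarithms its error is $\varepsilon+\sigma^2/\varepsilon^2$, which is of order $\sigma^{2/3}$ for the best $\varepsilon$. The brackets proved in [1] are therefore correct, but design does move the transition within them.

Our contributions are as follows.

- We give closed-form upper and lower bounds on the MMSE, uniform in the kernel and the noise. For centered mixtures they match up to a constant factor (Theorem 1).
- We find the low-noise order of the MMSE for every mixture and every fixed kernel, and hence the exact threshold for random kernels (Theorem 2).
- We find the exact threshold for designed kernels, for every mixture, and show that computing it is NP-hard (Theorems 3–5).
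- We show that the optimal design has a rational decay exponent, and evaluate it for independent subspaces and for separated means (Theorems 6 and 7).
- We prove that sequential design can improve both the threshold and the exponent (Theorem 8).

Section II gives the model and Section III the uniform bounds. Sections IV, V and VI treat random, designed and sequential kernels. Section VII gives examples and Section VIII concludes. Lemmas and the longer proofs are in the Appendices.

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, $\preceq$ the semidefinite order, and $\lambda_i(\cdot)$ the $i$-th largest eigenvalue. We write $f\lesssim g$ if $f$ is at most a constant times $g$, and $f\asymp g$ if also $g\lesssim f$. Unless stated otherwise, constants depend only on the source and on $\ell$. Asymptotic statements refer to $\sigma\to0$.

## II. System Model

We observe
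$$y=\Phi x+w,\qquad x\sim\sum_{k=1}^Kp_k\,\mathcal N(\mu_k,\Sigma_k),\qquad w\sim\mathcal N(0,\sigma^2I_\ell),\tag{1}$$
where $\Phi\in\mathbb R^{\ell\times n}$, all $p_k>0$, and $w$ is independent of $x$.

Let $V_k=\operatorname{Im}\Sigma_k$, $s_k=\dim V_k$, $s_{km}=\dim(V_k+V_m)$ and $s=\max_ks_k$. We assume $1\le s<n$. Write $\Sigma_k=B_kB_k^T$ with $B_k\in\mathbb R^{n\times s_k}$. The support of class $k$ is $\mathcal A_k=\mu_k+V_k$. Let $N$ be the number of distinct supports of dimension $s$, and number the classes so that these are $\mathcal A_1,\dots,\mathcal A_N$.

Put $\mathrm{MMSE}(\sigma,\Phi)=\mathbb E\|x-\mathbb E[x\mid y]\|^2$. We compare three ways to choose the kernel.

- A *random* kernel has independent standard Gaussian entries and stays fixed as $\sigma\to0$.
- A *designed* kernel solves the problem posed in [1]:
$$\mathrm{MMSE}^\star_\ell(\sigma)=\inf\{\mathrm{MMSE}(\sigma,\Phi):\operatorname{tr}(\Phi\Phi^T)\le\ell\}.\tag{2}$$
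- An *online* kernel obeys the same constraint, but row $i$ may also depend on the first $i-1$ outputs.

The thresholds $\ell_{\rm R}$, $\ell_{\rm D}$ and $\ell_{\rm O}$ are the least $\ell$ for which the corresponding minimum error tends to zero (with probability one, for $\ell_{\rm R}$).

## III. Pairs of Gaussian Classes

Given class $k$, the output has covariance $C_k=\Phi\Sigma_k\Phi^T+\sigma^2I$. Let $\mathcal W_k(y)$ be the Wiener estimate for this class and $E_k$ its mean-squared error.

Let $\mathcal P$ be the set of ordered pairs $(k,m)$ with $\det C_k\ge\det C_m$, including those with $k=m$. For such a pair put $\nu=\mu_k-\mu_m$ and
$$\Delta_{km}=(\Phi\nu)^T(C_k+C_m)^{-1}\Phi\nu,\qquad \tau_{km}=1+\log\frac{\det C_k}{\det C_m}.$$
For $t\ge1$ put $\Gamma=\Sigma_k+t\Sigma_m$ and $S=C_k+tC_m$, and define
$$P_{km}(t)=\left(\frac{\det(tC_m)}{\det S}\right)^{1/2},$$
$$D_{km}(t)=\operatorname{tr}(\Gamma-\Gamma\Phi^TS^{-1}\Phi\Gamma)+\|\nu-\Gamma\Phi^TS^{-1}\Phi\nu\|^2,$$
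$$Q_{km}(t)=P_{km}(t)D_{km}(t).$$
We drop the subscripts when the pair is clear. Note that $P(t)\le1$ and $Q_{kk}(1)=2^{1-\ell/2}E_k$.

The factor $P$ measures the overlap of the two output laws, and $D$ measures the cost of confusing them. To see the latter, take independent vectors
$$x'\sim\mathcal N(\mu_k,\Sigma_k),\quad x''\sim\mathcal N(\mu_m,t\Sigma_m),\quad w'\sim\mathcal N(0,\sigma^2I),\quad w''\sim\mathcal N(0,t\sigma^2I),$$
and let $y'=\Phi x'+w'$ and $y''=\Phi x''+w''$. Gaussian conditioning gives
$$D(t)=\mathbb E\big[\|x'-x''\|^2\,\big|\,y'-y''=0\big].\tag{3}$$

**Theorem 1.** *In the model (1), for every source, every $\Phi$ and every $\sigma>0$,*
$$\sum_{\mathcal P}e^{-2\Delta}Q(\tau)\ \lesssim\ \mathrm{MMSE}(\sigma,\Phi)\ \lesssim\ \sum_{\mathcal P}e^{-\Delta/(4\tau)}Q(\tau),\tag{4}$$
$$\sum_{\mathcal P}e^{-2\Delta}Q(1)\ \lesssim\ \mathrm{MMSE}(\sigma,\Phi)\ \lesssim\ \sum_{\mathcal P}\tau^{\ell/2+2}e^{-\Delta/(8\tau)}Q(1).\tag{5}$$
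*Each term on the right of (4) is at most a constant times the corresponding term in (5). All constants depend only on $\ell$, $K$ and $\min_kp_k$.*

*Proof.* See Appendix B. ∎

For a centered mixture every $\Delta$ is zero, so (4) determines the MMSE up to a constant factor. The upper bound uses a tilting in the manner of Chernoff [13], with the tilt adapted to the ratio of determinants. Uniformity in $\Phi$ matters because good kernels degenerate as $\sigma\to0$.

## IV. Random Kernels

### A. The order of the MMSE

Fix $\Phi$. Call a pair $(k,m)$ with $s_k\ge s_m$ *ambiguous* if $\Phi x'=\Phi x''$ for some $x'\in\mathcal A_k$ and $x''\in\mathcal A_m$ with $x'\ne x''$. Put $r_{km}=\dim\Phi(V_k+V_m)$ and
$$\sigma_{km}=\begin{cases}\sigma,&s_k=s_m,\\ \sigma\sqrt{\log(1/\sigma)},&s_k>s_m.\end{cases}$$

**Theorem 2.** *In the model (1), let $\Phi$ be fixed. If $\Phi$ is not injective on some $V_k$, the MMSE has an error floor. Otherwise, with constants that may depend on $\Phi$,*
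$$\mathrm{MMSE}(\sigma,\Phi)\asymp\sigma^2+\sum_{(k,m)\ \mathrm{ambiguous}}\sigma_{km}^{\,r_{km}-s_m}.\tag{6}$$
*For a random kernel with $\ell\ge s$, the following hold with probability one. The kernel is injective on every $V_k$. A pair is ambiguous if and only if $s_{km}>\ell$, or $s_{km}=\ell$ and $\mathcal A_k\cap\mathcal A_m=\emptyset$. Every ambiguous pair has $r_{km}=\ell$.*

*Proof.* See Appendix C. ∎

### B. The phase transition

For a random kernel with $\ell\ge s$, an exponent in (6) vanishes exactly when $\ell=s$ and the pair has two distinct supports of dimension $s$. Hence
$$\ell_{\rm R}=\begin{cases}s,&N=1,\\ s+1,&N\ge2.\end{cases}\tag{7}$$
Theorem 2 has two further consequences.

- If $N\ge2$, every fixed kernel with $s$ rows has an error floor. Indeed, if it is injective on $V_1$ and $V_2$, then $(1,2)$ is ambiguous and $r_{12}=s$.
- The MMSE of a random kernel has one of five orders: $1$, $\sigma\sqrt{\log(1/\sigma)}$, $\sigma$, $\sigma^2\log(1/\sigma)$ or $\sigma^2$.

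## V. Designed Kernels

Lemma 1 in Appendix A and (7) give $s\le\ell_{\rm D}\le s+1$, so the threshold is decided at $\ell=s$.

Call $\Phi\in\mathbb R^{s\times n}$ *regular* if $\Phi B_k$ is invertible for all $k\le N$. Regular kernels form an open dense set. For two classes of rank $s$, define
$$R_{km}=(\Phi B_m)^{-1}\Phi B_k,\qquad b_{km}=(\Phi B_m)^{-1}\Phi(\mu_k-\mu_m),\qquad T_{km}(u)=R_{km}u+b_{km}.$$
Then $\mu_m+B_mT_{km}(u)$ is the point of $\mathcal A_m$ with the same noiseless output as $\mu_k+B_ku$, and $T_{mk}=T_{km}^{-1}$. Put $\|T_{km}\|=\|R_{km}\|+\|b_{km}\|$ and
$$\kappa(\Phi)=\min_{k<m\le N}\big(\|T_{km}\|+\|T_{mk}\|\big),$$
with $\kappa=\infty$ if $N=1$.

Reparametrizing the supports composes each $T_{km}$ with fixed invertible affine maps. Whether $\kappa$ is bounded therefore depends only on $\mathcal A_1,\dots,\mathcal A_N$.

### A. Necessary condition

**Theorem 3.** *In the model (1), let $\ell=s$. If $\kappa$ is bounded on the regular kernels, then $\mathrm{MMSE}(\sigma,\Phi)\gtrsim1$ uniformly in $\sigma$ and $\Phi$.*

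*Proof.* Let $\kappa\le M$ with $M\ge1$. We have $\Phi B_k=\Phi B_mR_{km}$ and $\Phi\nu=\Phi B_mb_{km}$. So every regular kernel has distinct indices $k,m\le N$ with
$$C_k\preceq M^2C_m,\qquad C_m\preceq M^2C_k,\qquad\Delta_{km}\le M^2.$$
For fixed $\sigma$ these conditions are closed in $\Phi$. By density, every kernel has such a pair, and we order it so that it lies in $\mathcal P$. Then $P(1)\ge(1+M^2)^{-s/2}$.

Either $V_k\ne V_m$, so that $s_{km}>\ell$, or the two supports are parallel and disjoint. In both cases Lemma 2(a) gives $D(1)\gtrsim1$. The lower bound in (5) completes the proof. ∎

### B. Sufficient condition

**Theorem 4.** *In the model (1), if $\sup\kappa=\infty$, then $\mathrm{MMSE}^\star_s(\sigma)\to0$.*

*Proof.* Take regular kernels $\Phi_i$ with $\kappa(\Phi_i)\to\infty$. The maps $T_{km}$ are continuous in $\Phi$ and unchanged by scaling. We may thus assume that each $\Phi_i$ is feasible for (2) and has the almost sure properties in Theorem 2. It suffices to prove
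$$\lim_{i\to\infty}\ \limsup_{\sigma\to0}\ \mathrm{MMSE}(\sigma,\Phi_i)=0.\tag{8}$$

Fix $i$. By Appendix C, each term on the right of (4) tends to zero with $\sigma$, unless its pair has two distinct supports of dimension $s$. By Theorem 1 and Lemma 2(b), the term of such a pair is at most a constant times
$$U=\tau^{s/2+2}(1+\Delta)e^{-\Delta/(8\tau)}P(1).$$
This quantity is continuous at $\sigma=0$. Writing $R=R_{km}$ and $b=b_{km}$, we have there
$$P(1)=\det(I+RR^T)^{-1/2},\qquad\Delta=b^T(I+RR^T)^{-1}b,\qquad|\det R|=e^{(\tau-1)/2}\ge1.$$

Suppose that these limiting values of $U$ stay bounded away from zero along a subsequence of $i$. We have $(1+\Delta)e^{-\Delta/(8\tau)}\le8\tau$ and $P(1)\le e^{-(\tau-1)/2}$, so $\tau$ is bounded. It follows that $\Delta$ is bounded and that $P(1)$ is bounded below. Hence $R$ and $b$ are bounded, and so is $R^{-1}$ because $|\det R|\ge1$. Then $T_{km}$ and $T_{mk}$ are bounded, which contradicts $\kappa(\Phi_i)\to\infty$. ∎

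The almost sure properties were needed only for classes of rank below $s$. If there are none, (8) holds for every regular sequence with $\kappa\to\infty$.

### C. The phase transition

**Theorem 5.** *For every source in (1),*
$$\ell_{\rm D}=\begin{cases}s,&\sup\kappa=\infty,\\ s+1,&\sup\kappa<\infty.\end{cases}$$
*Moreover:*

*(a) If $N\le s+1$, then $\ell_{\rm D}=s$. In particular, $\ell_{\rm D}<\ell_{\rm R}$ whenever $2\le N\le s+1$.*

*(b) For each $s$ there is a source with $N=s+2$ and $\ell_{\rm D}=s+1$.*

*(c) Deciding whether $\ell_{\rm D}=s$ is NP-hard, even for $s=1$, equal weights, and integer means and covariances.*

*Proof.* The formula combines Theorems 3 and 4.

*(a) and (b).* First let $n=s+1$, so that $\mathcal A_k=\{z:a_k^Tz=c_k\}$ for $k\le N$. The null space of a regular kernel is spanned by a unit vector $h$ with all $a_k^Th\ne0$, and every such $h$ occurs. The point of $\mathcal A_m$ with the same image as $z\in\mathcal A_k$ is
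$$z-h\,\frac{a_m^Tz-c_m}{a_m^Th}.$$
For $k\ne m$ the numerator is a fixed affine function that does not vanish identically on $\mathcal A_k$. Therefore
$$1+\|T_{km}\|\asymp|a_m^Th|^{-1}.\tag{9}$$
By compactness of the sphere, $\kappa$ is unbounded if and only if some unit vector is orthogonal to $N-1$ of the normals. This always holds when $N\le s+1$. It fails for $s+2$ normals of which any $s+1$ are independent, which proves (b).

For general $n$, choose a generic $\Psi\in\mathbb R^{(s+1)\times n}$. It is injective on each $V_k$. For distinct $k,m\le N$, the affine hull of $\mathcal A_k\cup\mathcal A_m$ has dimension at least $s+1$, so $\Psi$ maps it onto $\mathbb R^{s+1}$. Thus $\Psi\mathcal A_1,\dots,\Psi\mathcal A_N$ are distinct hyperplanes. The maps $T_{km}$ of a kernel $\Phi'\Psi$ are those of $\Phi'$ for these hyperplanes, and (a) follows.

*(c).* We reduce from PARTITION [14]: given positive integers $z_1,\dots,z_q$, decide whether $\sum_i\epsilon_iz_i=0$ for some signs $\epsilon_i$. Let $e_0,\dots,e_q,e_*$ be the standard basis of $\mathbb R^{q+2}$. Take the following $2q+2$ lines as supports:

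- through $0$, the two lines with directions $e_0$ and $\sum_iz_ie_i$;
- through $ie_*$, for $1\le i\le q$, the two lines with directions $e_i+e_0$ and $e_i-e_0$.

Use the base point as the mean and the direction as $B_k$. For two lines with a common base point and directions $v,v'$, the map $T$ is multiplication by $\Phi v/\Phi v'$.

Suppose $\kappa\to\infty$ along a sequence of kernels. Restrict them to $e_*^\perp$, normalize, and pass to a limit $\phi^T\ne0$. At each base point, $\phi$ must be orthogonal to one of the two directions. Hence $\phi_i=\pm\phi_0$ for all $i$. This forces $\phi_0\ne0$, and then $\sum_iz_i\phi_i=0$, which is a partition.

Conversely, given a partition, let $\phi=e_0+\sum_i\epsilon_ie_i$. It is orthogonal to exactly one direction at each base point. Take $\psi\perp e_*$ orthogonal to none of the directions, and let $\Phi=(e_*+t\phi+t^2\psi)^T$ with $t\to0$. For lines with a common base point, $|\Phi v/\Phi v'|$ tends to $0$ or $\infty$. For lines with different base points, $|b_{km}|\to\infty$. Thus $\kappa\to\infty$. ∎

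By part (c), the gap left in [1] for designed kernels cannot be closed by a rank condition or any other test computable in polynomial time, unless P = NP.

### D. Decay of the optimal MMSE

**Theorem 6.** *For every source in (1) and every $\ell$, there is a rational $\alpha_\ell\in[0,2]$ such that*
$$\sigma^{\alpha_\ell}\lesssim\mathrm{MMSE}^\star_\ell(\sigma)\le\sigma^{\alpha_\ell-o(1)}.$$
*In particular, the optimal MMSE either has a floor or decays as a power of $\sigma$.*

*Proof.* See Appendix D. ∎

The next theorem evaluates the decay. Part (a) covers generic centered classes of rank $s$ when $Ks\le n$. Part (b) covers generic means when the $V_k$ do not span $\mathbb R^n$. Define
$$d_2(r)=r,\qquad d_K(r)=\Big\lfloor\frac r2\Big\rfloor+\frac{r\bmod2}{K-1}\quad(K\ge3).$$

**Theorem 7.** *(a) Let $K\ge2$, let all classes be centered and of rank $s$, and let the sum $V_1+\dots+V_K$ be direct. Then*
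$$\alpha_s=2-\frac4{d_K(s)+2},\qquad\text{and, if }s\ge2,\qquad\alpha_{s+1}=2-\frac2{d_K(s-1)+2}.$$

*(b) Every source with $N\ge2$ has $\mathrm{MMSE}^\star_s(\sigma)\gtrsim\sigma^2\log(1/\sigma)$. If, in addition, the means are distinct modulo $V_1+\dots+V_K$, then*
$$\mathrm{MMSE}^\star_s(\sigma)\asymp\sigma^2\log(1/\sigma).$$

*Proof.* See Appendix E. ∎

## VI. From Offline to Online Design

The following theorem answers the question on sequential design raised in [1, Section V].

**Theorem 8.** *(a) Every source has $s\le\ell_{\rm O}\le\ell_{\rm D}\le\ell_{\rm R}\le s+1$.*

*(b) There is a source with $n=4$, $K=6$ and $s=2$ for which $\ell_{\rm O}=2$ and $\ell_{\rm D}=3$.*

*(c) Under the hypotheses of Theorem 7(a) with $s\ge3$, there are $s$ online measurements, only the last of them adaptive, with error $O(\sigma^2\log^3(1/\sigma))$. No online kernel has error $o(\sigma^2)$.*

*Proof.* See Appendix F. ∎

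## VII. Examples

The table lists the exponent of $\sigma$ in the MMSE for centered classes on independent subspaces. An entry $0$ means an error floor.

| Source | Random, $\ell=s$ | Designed, $\ell=s$ | Random, $\ell=s+1$ | Designed, $\ell=s+1$ |
|---|---|---|---|---|
| $s=1$, $K\ge2$ | 0 | $2/(2K-1)$ | 2 | 2 |
| $s=2$, $K=2$ | 0 | 1 | 1 | 4/3 |
| $s=3$, $K=2$ | 0 | 6/5 | 1 | 3/2 |
| $s=3$, $K=3$ | 0 | 6/7 | 1 | 4/3 |

The second row is the synthetic mixture simulated in [1]. Theorem 2 proves the floor and the slope observed there for random kernels, and Theorem 7 shows that design removes the floor. In the third row, three designed measurements give faster decay than four random ones. In the last two rows, three online measurements give exponent 2.

## VIII. Conclusion

The threshold for reconstructing a Gaussian mixture is given by (7) for random kernels and by Theorem 5 for designed kernels. Design can save the last measurement by accepting some noise amplification in exchange for separation of the classes. Balancing these two errors produces the fractional exponents of Theorem 7.

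Two questions remain open. We have not characterized the sources with $\ell_{\rm O}=s$, and we have no closed form for $\alpha_\ell$ for a general source.

## Appendix A: Auxiliary Lemmas

**Lemma 1.** *Let $s_k\ge1$ and $\beta_k=\min_{\|u\|=1}\|\Phi B_ku\|$. Uniformly in $\Phi$ and $\sigma$,*
$$E_k\asymp\frac{\sigma^2}{\sigma^2+\beta_k^2}.$$
*If $s_k\le\ell$, the denominator equals $\lambda_{s_k}(C_k)$.*

*Proof.* The posterior covariance is $B_k(I+\sigma^{-2}B_k^T\Phi^T\Phi B_k)^{-1}B_k^T$. Since $B_k$ has full column rank, its trace is comparable to the largest eigenvalue of the middle factor. ∎

**Lemma 2.** *The following hold uniformly in $\Phi$, $\sigma$ and $t\ge1$.*

*(a) If $\mathcal A_k\cap\mathcal A_m=\emptyset$, or if $\Phi$ is not injective on $V_k+V_m$, then $D(t)\gtrsim1$.*

*(b) $D(1)\lesssim1+\Delta$.*

*Proof.* (a) If the supports are disjoint, (3) is at least their squared distance.

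In the other case, work in an orthonormal basis of $V_k+V_m$. There the conditional precision matrix of $x'-x''$ is $\Gamma^{-1}+\Phi^T\Phi/((1+t)\sigma^2)$. At a unit null vector of $\Phi$ its quadratic form is at most $1/\lambda$, where $\lambda$ is the least positive eigenvalue of $\Sigma_k+\Sigma_m$. So the conditional covariance has an eigenvalue of at least $\lambda$.

(b) Since $\Phi\Gamma\Phi^T\preceq S$, we have $\|\Gamma\Phi^TS^{-1}\Phi\nu\|^2\le\lambda_1(\Gamma)\Delta$ at $t=1$. The trace term is at most $\operatorname{tr}\Gamma$. ∎

**Lemma 3.** *Suppose an estimator $\hat x$ and an event $\mathcal G$ satisfy $\mathbb E[\|\hat x-x\|^2;\mathcal G]\le a$ and $\mathbb P(\mathcal G^c)\le b$, with $0<b\le1/2$. Then some estimator based on the same data has error at most $a+O(b\log(1/b))$.*

*Proof.* By Gaussian tail bounds there is $M\lesssim\sqrt{\log(1/b)}$ with $\mathbb E[\|x\|^2;\|x\|>M]\le b$. Project $\hat x$ onto the ball of radius $M$. If $\|x\|\le M$, the squared error does not increase and is at most $4M^2$. Otherwise it is at most $4\|x\|^2$. The total is at most $a+4M^2b+4b$. ∎

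**Lemma 4.** *Let $K\ge2$, let $a_1,\dots,a_K\in[0,b]^r$ have nondecreasing entries, and put*
$$\rho_{km}=\sum_{i=1}^r(a_{k,i}-a_{m,r+1-i})_+.$$
*Then $\max\{\rho_{km},\rho_{mk}\}\le b\,d_K(r)$ for some $k\ne m$.*

*Proof.* Scale to $b=1$. The case $K=2$ is immediate, so let $K\ge3$.

Let $n_k(t)$ be the number of entries of $a_k$ that exceed $t$. The sets $\{i:a_{k,i}>t\}$ and $\{i:a_{m,r+1-i}\le t\}$ are final segments of $\{1,\dots,r\}$. Hence
$$\rho_{km}=\int_0^1\min\{n_k(t),\,r-n_m(t)\}\,dt.$$
Let $v_k=\min\{n_{k+1},r-n_k\}$ be the integrand of $\rho_{k+1,k}$. For any numbering of the vectors,
$$v_k+v_{k+1}\le n_{k+1}+(r-n_{k+1})=r.\tag{10}$$

If $r$ is even, number the vectors by increasing sum of entries. The difference $\rho_{k+1,k}-\rho_{k,k+1}$ is a difference of these sums, so it is nonnegative. By (10), one of $\rho_{21}$ and $\rho_{32}$ is at most $r/2$.

If $r=2q+1$, number the vectors by increasing middle entry. Then $n_k(t)>q$ implies $n_{k+1}(t)>q$. It follows that $\rho_{k,k+1}\le q$ for all $k$. Also, $v_k(t)>q$ requires $n_k(t)\le q<n_{k+1}(t)$, which holds for at most one $k$. Pairing that term with a neighbor in (10) gives $\sum_{k<K}v_k(t)\le(K-1)q+1$. Hence some $\rho_{k+1,k}$ is at most $q+1/(K-1)$. ∎

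## Appendix B: Proof of Theorem 1

In this appendix constants depend only on $\ell$, $K$ and $\min_kp_k$.

### A. Reduction to pairs

Let $f_k$ be the density of $y$ in class $k$. Conditioning on $y$ and the class gives
$$\mathrm{MMSE}=\sum_kp_kE_k+\int\min_{a\in\mathbb R^n}\sum_kp_kf_k(y)\|\mathcal W_k(y)-a\|^2\,dy.$$
For an upper bound, take $a=\mathcal W_m(y)$ with $m$ maximizing $f_m(y)$. For a lower bound, keep any two terms and use $\|u-a\|^2+\|v-a\|^2\ge\|u-v\|^2/2$. This gives
$$\mathrm{MMSE}\asymp\sum_kE_k+\sum_{\mathcal P}I_{km},\qquad I_{km}=\int\min\{f_k,f_m\}\,g\,dy,\tag{11}$$
where $g=\|\mathcal W_k-\mathcal W_m\|^2$.

Fix $(k,m)\in\mathcal P$. Let $J$ be the linear part of the affine map $\mathcal W_k-\mathcal W_m$, and let $q_k(y)=\frac12(y-\Phi\mu_k)^TC_k^{-1}(y-\Phi\mu_k)$. With $f_*=\max f_k$ and $L=(\tau-1)/2$,
$$\min\{f_k,f_m\}=f_*e^{-\psi},\qquad\psi=\max\{q_k,\ q_m-L\}\ge0.$$

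For $1\le t\le\tau$, let $y_t$ minimize $h_t=q_k+q_m/t$, and let $\Omega_t=(C_k^{-1}+(tC_m)^{-1})^{-1}$. Completing the square gives
$$h_t(y)=h_t(y_t)+\tfrac12(y-y_t)^T\Omega_t^{-1}(y-y_t),\qquad h_t(y_t)=\tfrac12(\Phi\nu)^TS^{-1}\Phi\nu\ge\frac\Delta{2t},$$
with $h_1(y_1)=\Delta/2$. Also
$$f_*(2\pi)^{\ell/2}(\det\Omega_t)^{1/2}=P(t),\qquad tP(t)\le\tau^{\ell/2+1}e^{-L}\lesssim1.\tag{12}$$

Define
$$G_t=g(y_t)+\operatorname{tr}(J\Omega_tJ^T),\qquad H_t=g(y_1)+\operatorname{tr}(J\Omega_tJ^T).$$
In (3), the conditional law of the common output is $\mathcal N(y_t,\Omega_t)$. Given the outputs, $x'$ and $x''$ are independent, with means $\mathcal W_k$ and $\mathcal W_m$ and total variances $E_k$ and $tE_m$. Therefore
$$D(t)=E_k+tE_m+G_t.\tag{13}$$

Since $h_t(y_1)\le\Delta/2$, we have $(y_1-y_t)^T\Omega_t^{-1}(y_1-y_t)\le\Delta$. Hence $\|J(y_1-y_t)\|^2\le\Delta\operatorname{tr}(J\Omega_tJ^T)$. Together with $\Omega_t\preceq t\Omega_1$, this gives
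$$G_t\le2(1+\Delta)H_t\le2t(1+\Delta)G_1.\tag{14}$$

### B. Lower bounds

Consider the ellipsoid $\{y_1+v:v^T\Omega_t^{-1}v\le1/2\}$. On it,
$$q_k\le2q_k(y_1)+v^TC_k^{-1}v\le\Delta+\tfrac12,\qquad q_m\le2q_m(y_1)+v^TC_m^{-1}v\le\Delta+\tfrac t2.$$
As $t/2\le L+1/2$, we get $\psi\le\Delta+1/2$ there. The average of $g$ over the ellipsoid is
$$g(y_1)+\frac{\operatorname{tr}(J\Omega_tJ^T)}{2\ell+4}\gtrsim H_t.$$
By (12) and (14),
$$I_{km}\gtrsim e^{-\Delta}P(t)H_t\gtrsim e^{-2\Delta}P(t)G_t.$$
By (12) and (13), it follows that $e^{-2\Delta}Q(t)\lesssim E_k+E_m+I_{km}$. Taking $t=\tau$ and $t=1$ and using (11) gives both lower bounds.

### C. Upper bounds

We have $h_\tau\le\psi+(\psi+L)/\tau\le2\psi+1/2$. Integrating against $\mathcal N(y_\tau,2\Omega_\tau)$ gives
$$I_{km}\lesssim f_*\int e^{-h_\tau/2}g\,dy\lesssim e^{-\Delta/(4\tau)}P(\tau)G_\tau\le e^{-\Delta/(4\tau)}Q(\tau).$$
The diagonal pairs account for the terms $E_k$, so (4) follows.

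Finally, $P(\tau)\le\tau^{\ell/2}P(1)$, and $D(\tau)\le2\tau(1+\Delta)D(1)$ by (13) and (14). Since $(1+\Delta)e^{-\Delta/(8\tau)}\le8\tau$, the termwise comparison and (5) follow. ∎

## Appendix C: Proof of Theorem 2

Here constants may depend on $\Phi$. The first claim follows from Lemma 1 and (11).

Assume that $\Phi$ is injective on each $V_k$. The diagonal terms in (4) then sum to order $\sigma^2$. Also $\det C_k\asymp\sigma^{2(\ell-s_k)}$. So, for small $\sigma$, each $(k,m)\in\mathcal P$ has $s_k\ge s_m$ and $\tau\sigma^2\asymp\sigma_{km}^2$. Every unordered pair occurs in $\mathcal P$ in at least one order.

Put $V=V_k+V_m$ and $Z=\{z\in\nu+V:\Phi z=0\}$. The pair is ambiguous exactly when $Z$ contains a nonzero vector. If $Z\neq\emptyset$, then $\Phi\nu\in\Phi V$ and so $\Delta=O(1)$.

*Case 1: $Z=\emptyset$.* Then $\Phi\nu\notin\Phi V$, so $\Delta\gtrsim\sigma^{-2}$. By the termwise comparison and Lemma 2(b), the term is smaller than every power of $\sigma$.

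*Case 2: $Z=\{0\}$.* Then $\nu\in V$ and $\Phi$ is injective on $V$. Under the conditioning in (3) with $t=\tau$,
$$\|x'-x''\|\lesssim\|\Phi(x'-x'')\|=\|w'-w''\|.$$
Let $\eta=(1+\tau)\sigma^2$, so that $\eta I\preceq S$. The conditional covariance of $w'-w''$ is at most $\eta I$. Its conditional mean $-\eta S^{-1}\Phi\nu$ has squared norm at most $\eta\Delta$. Thus $D(\tau)\lesssim\tau\sigma^2$, and (12) gives $Q(\tau)\lesssim\sigma^2$.

*Case 3: the pair is ambiguous.* Either the supports are disjoint, or $\nu\in V$ and $\Phi$ is not injective on $V$. Lemma 2(a) gives $D(\tau)\gtrsim1$.

The Wiener maps converge as $\sigma\to0$. Moreover, $\Omega_\tau\preceq C_k$ is bounded, and $y_1$ is bounded because $q_k(y_1)\le\Delta/2$. So $H_\tau=O(1)$, and (13) and (14) give $D(\tau)\asymp1$.

Let $\Pi_m$ and $\Pi$ be the orthogonal projections onto the nested spaces $\Phi V_m\subseteq\Phi V$. In the semidefinite order, $C_k+\tau C_m$ is comparable to $\tau\Pi_m+\Pi+\tau\sigma^2I$. Hence
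$$\det(C_k+\tau C_m)\asymp\tau^{s_m}(\tau\sigma^2)^{\ell-r_{km}},\qquad\det(\tau C_m)\asymp\tau^{s_m}(\tau\sigma^2)^{\ell-s_m}.$$
Thus $Q(\tau)\asymp\sigma_{km}^{\,r_{km}-s_m}$, and (4) gives (6).

A random kernel almost surely has maximal rank on each of the finitely many spaces $V_k$, $V$ and $V+\mathbb R\nu$. If $s_{km}>\ell$, then $Z$ is an affine space of positive dimension. If $s_{km}=\ell$, then $Z$ is one point, which is nonzero exactly when the supports are disjoint. In both cases $r_{km}=\ell$. If $s_{km}<\ell$, then $\Phi$ is injective on $V+\mathbb R\nu$, so $Z\subseteq\{0\}$. ∎

## Appendix D: Proof of Theorem 6

We use three standard facts about semialgebraic functions [15].

1. They are closed under finite maxima and minima, and under infima over semialgebraic sets.
2. The graph of such a function lies in the zero set of a nonzero polynomial.
3. A positive semialgebraic function of $\sigma$ is asymptotic to $c\sigma^a$ as $\sigma\to0$, with $c>0$ and $a$ rational.

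For $0<\sigma<1$ and $M>0$, define the semialgebraic function
$$F(\sigma,M)=\inf_\Phi\max\{Q_{km}(1):(k,m)\in\mathcal P,\ \Delta_{km}\le M\},$$
where $\Phi$ ranges over the kernels feasible for (2). The diagonal pairs and Lemmas 1 and 2(b) give $\sigma^2\lesssim F\lesssim1+M$. So $F(\sigma,M)\sim c_M\sigma^{\alpha(M)}$ with a rational $\alpha(M)\in[0,2]$, which is nonincreasing in $M$.

Take a nontrivial polynomial relation $\sum_{i,j}c_{ij}(M)\sigma^iF^j=0$. For large $M$, some coefficient is nonzero. Two distinct monomials must then have the same order in $\sigma$, so $i+j\alpha(M)=i'+j'\alpha(M)$ with $j\ne j'$. This leaves finitely many possible values. Hence $\alpha(M)$ equals a constant $\alpha_\ell$ for all large $M$.

For such an $M$, (5) gives $\mathrm{MMSE}^\star_\ell\gtrsim e^{-2M}F(\sigma,M)$. This proves the lower bound.

Now fix a rational $a<\alpha_\ell$ and put
$$\theta(\sigma)=\inf_\Phi\max_{\mathcal P}\min\{\sigma^{-a}Q(1),\ (1+\Delta)^{-1}\}.$$
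For every $M$ we have $\theta\le\max\{\sigma^{-a}F(\sigma,M),(1+M)^{-1}\}$, so $\theta\to0$. Since $\theta$ is positive and semialgebraic, $\theta<\sigma^\eta$ for some $\eta>0$ and all small $\sigma$.

For each small $\sigma$ there is therefore a feasible kernel for which every pair satisfies $Q(1)<\sigma^{a+\eta}$ or $1+\Delta>\sigma^{-\eta}$. Feasibility gives $\tau\lesssim\log(1/\sigma)$. In (5), pairs of the first kind contribute $O(\sigma^a)$. By Lemma 2(b), pairs of the second kind contribute less than any power of $\sigma$. Letting $a$ increase to $\alpha_\ell$ proves the upper bound. ∎

## Appendix E: Proof of Theorem 7

For part (a), write $\ell=s+j$ with $j\in\{0,1\}$ and $r=s-j\ge1$. Put $d=d_K(r)$ and $b_*=(2-j)/(d+2)$. We must show that
$$\alpha_\ell=2-2b_*=j+db_*.$$
All $\Delta$ vanish and $2s>\ell$, so Lemma 2 gives $D_{km}(1)\asymp1$ for $k\ne m$. By (5) and Lemma 1, the MMSE of a feasible kernel equals, up to constants and powers of $\log(1/\sigma)$,
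$$\max_k\frac{\sigma^2}{\lambda_s(C_k)}+\max_{k\ne m}\left(\frac{\min\{\det C_k,\det C_m\}}{\det(C_k+C_m)}\right)^{1/2}.\tag{15}$$

### A. Converse for part (a)

We use Fiedler's inequality [16]: positive semidefinite $\ell\times\ell$ matrices satisfy
$$\det(X+Y)\le\prod_i\big(\lambda_i(X)+\lambda_{\ell+1-i}(Y)\big).$$

As in diversity analysis [17], we record eigenvalues by their exponents. Choose a constant $\Lambda$ that exceeds all eigenvalues of all $C_k$, for feasible kernels and $\sigma<1$. Write $\lambda_i(C_k)=\Lambda\sigma^{2a_{k,i}}$, so that $0<a_{k,1}\le\dots\le a_{k,\ell}$. Let $b=\max_ka_{k,s}$. The first term of (15) has order $\sigma^{2-2b}$. Fiedler's inequality gives
$$\left(\frac{\det C_k}{\det(C_k+C_m)}\right)^{1/2}\gtrsim\prod_{i=1}^\ell\sigma^{(a_{k,i}-a_{m,\ell+1-i})_+}.$$

If $j=1$, every class has $\lambda_\ell(C_k)=\sigma^2$. The factor with $i=1$ then equals $1$, and the factor with $i=\ell$ is $\gtrsim\sigma$. So, for either $j$, the product is $\gtrsim\sigma^{j+\rho_{km}}$, where $\rho_{km}$ is formed from the vectors $(a_{k,j+1},\dots,a_{k,s})\in[0,b]^r$.

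By Lemma 4, (15) is $\gtrsim\sigma^{2-2b}+\sigma^{j+db}$. Whether $b\ge b_*$ or $b\le b_*$, this is at least $\sigma^{2-2b_*}$.

### B. Construction for part (a)

The matrix $[B_1\cdots B_K]$ has a left inverse $B^+$. Given bounded matrices $A_k\in\mathbb R^{\ell\times s}$, the kernel
$$\Phi=\gamma\,[A_1\cdots A_K]\,B^+\tag{16}$$
is feasible for a small constant $\gamma>0$, and $\Phi B_k=\gamma A_k$.

Let $\varepsilon=\sigma^{b_*}\ge\sigma$, and let $O_k$ be the rotation of the plane by $\pi k/K$. Take $A_k$ block diagonal, with the following blocks.

- If $K=2$, use $I_r$ for $k=1$ and $\varepsilon I_r$ for $k=2$.
- If $K\ge3$, use $\lfloor r/2\rfloor$ copies of $O_k\operatorname{diag}(1,\varepsilon)$. When $r$ is odd, add the scalar block $\varepsilon^{(k-1)/(K-1)}$.
- In either case, if $j=1$, add the $2\times1$ block $O_k(1,0)^T$.

Then $\lambda_s(C_k)\gtrsim\varepsilon^2$. For $k<m$, the ratio $(\det C_m/\det(C_k+C_m))^{1/2}$ factors over the blocks. The block for $K=2$ contributes $O(\varepsilon^r)$. Each square rotated block contributes $O(\varepsilon)$, because the two long axes are distinct. The scalar block contributes $O(\varepsilon^{1/(K-1)})$, and the $2\times1$ block contributes $O(\sigma)$.

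Thus (15) is $O(\sigma^2/\varepsilon^2+\sigma^j\varepsilon^d)=O(\sigma^{2-2b_*})$.

### C. Part (b)

Let $\Phi$ be feasible with $s$ rows, and put $M=\max\{1,\mathrm{MMSE}(\sigma,\Phi)/\sigma^2\}$. By Lemma 1, the eigenvalues of $C_1$ and $C_2$ are $\gtrsim1/M$. They are also bounded above. So this pair, suitably ordered, has $\Delta\lesssim M$ and $P(1)\gtrsim M^{-s/2}$. As in Theorem 3, $D(1)\gtrsim1$. By (5),
$$M\sigma^2\gtrsim M^{-s/2}e^{-O(M)},$$
which forces $M\gtrsim\log(1/\sigma)$.

Now let the means be distinct modulo $\sum_kV_k$. Choose $\phi$ orthogonal to every $V_k$ such that the numbers $\phi^T\mu_k$ are distinct. Choose $\Psi\in\mathbb R^{s\times n}$ injective on every $V_k$. Let $\Phi=\gamma(e_1\phi^T+\varepsilon\Psi)$ with $\sigma\le\varepsilon\le1$, where $e_1$ is the first basis vector of $\mathbb R^s$ and the constant $\gamma$ ensures feasibility.

In class $k$ the first output is $\gamma\phi^T\mu_k+O(\varepsilon\|x\|+\|w\|)$. Choosing the nearest of these centers misclassifies with probability $O(e^{-c/\varepsilon^2})$ for some $c>0$. This is at most $\sigma^2$ when $\varepsilon^{-2}$ is a large constant times $\log(1/\sigma)$. Least squares on the correct support has mean-squared error $O(\sigma^2/\varepsilon^2)$. Lemma 3 now gives the bound $O(\sigma^2\log(1/\sigma))$. ∎

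## Appendix F: Proof of Theorem 8

*(a).* Reveal the class to the decoder, and consider class 1. Given $y$, the likelihood of $x$ is proportional to $\exp(-\|y-\Phi(y)x\|^2/(2\sigma^2))$, where $\Phi(y)$ is the realized kernel. The posterior is thus the Gaussian posterior for that kernel. By Lemma 1, the error is $\gtrsim1$ if $\ell<s$, and it is always $\gtrsim\sigma^2$. This proves $\ell_{\rm O}\ge s$ and the last claim of (c). The other inequalities follow from the definitions and (7).

*(b).* Take six vectors $a_j,a_j'\in\mathbb R^3$, $j=1,2,3$, any three of which are independent. Let the supports be $a_j^\perp\times\{j\}$ and $(a_j')^\perp\times\{j\}$ in $\mathbb R^4$. We call $j$ the level.

A regular kernel has a unit null vector $h$ in $\mathbb R^3\times\{0\}$. By compactness there is $c>0$, independent of $h$, such that at most two of the six normals satisfy $|a^Th|<c$. Some level contains none of these. By (9), both maps $T$ between the two supports of that level are bounded by a constant. So $\kappa$ is bounded and $\ell_{\rm D}=3$.

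For the online design, choose $v\in\mathbb R^3$ such that $v,a_j,a_j'$ are independent for each $j$. We omit a constant scaling that ensures feasibility. Take the first row to be $(\varepsilon v^T,1)$, and let $\hat\jmath$ be the level nearest to its output. Take the second row to be $((a_{\hat\jmath}+\varepsilon a_{\hat\jmath}')^T,0)$. Let $\Phi_{j,\varepsilon}$ be the kernel obtained when $\hat\jmath=j$. In that case, decode with the conditional mean for the two-class source of level $j$ and the fixed kernel $\Phi_{j,\varepsilon}$.

The null vector $h$ of $\Phi_{j,\varepsilon}$ satisfies $a_j^Th=-\varepsilon(a_j')^Th$. This is nonzero, since otherwise $h$ would be orthogonal to $v$, $a_j$ and $a_j'$. So the kernel is regular for the two-class source, and (9) shows that its $\kappa$ tends to infinity as $\varepsilon\to0$.

Let $\mathcal G$ be the event that $\hat\jmath$ is the true level. The error on $\mathcal G$ is at most the weighted average of the three two-class MMSEs. Let $\sigma\to0$ and then $\varepsilon\to0$. This average tends to zero by (8) and the remark after Theorem 4, and $\mathbb P(\mathcal G^c)\to0$. Lemma 3 gives $\ell_{\rm O}=2$.

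*(c).* Formula (16) acts row by row, so we may choose the rows of $A_1,\dots,A_K$ online. Absorb $\gamma$ into $\sigma$. In class $k$, write $x=B_ku$ with $u\sim\mathcal N(0,I_s)$. A bar denotes the first $s-1$ coordinates, and a subscript $s$ the last one.

Choose the first $s-1$ rows so that $\bar y=\bar u+\bar w$ in every class. Put $\varrho=\|\bar y\|$ and $e=\bar y/\varrho$. Let $\Lambda$ be a large constant times $\sqrt{\log(1/\sigma)}$, and let $\delta=\min\{1,\varrho\}/(4\Lambda)$. Choose the last row of $A_k$ to be $(ke^T,\delta)$. In class $k$,
$$y_s=k\varrho+\delta u_s+(w_s-ke^T\bar w).$$

Let $\mathcal G$ be the event that
$$|u_s|<\Lambda,\qquad\|w\|\le\sigma\Lambda,\qquad\varrho>4(K+1)\sigma\Lambda.$$
On $\mathcal G$ we have $|y_s-k\varrho|<\varrho/2$, so rounding $y_s/\varrho$ recovers $k$. The estimate $\hat u=(\bar y,(y_s-k\varrho)/\delta)$ then satisfies
$$\|\hat u-u\|^2\lesssim\sigma^2\Lambda^4(1+\varrho^{-2}).$$

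The vector $\bar y$ has a bounded density in dimension $s-1\ge2$. Hence $\mathbb E[\varrho^{-2};\varrho>\sigma]\lesssim\log(1/\sigma)$ and $\mathbb P(\mathcal G^c)\lesssim\sigma^2\Lambda^2$. Lemma 3 gives an error of $O(\sigma^2\log^3(1/\sigma))$. ∎
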